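# A RANDOMIZED POLYNOMIAL-STORAGE ALGORITHM FOR ZERO-ONE PROGRAMS WITH POLYNOMIALLY MANY CONSTRAINTS IN TIME $2^{n-n^{1-o(1)}}$

Claude

*Autonomous unpublished manuscript*

*A randomized algorithm is given for linear programs with $n$ zero-one variables, at most $m$ constraints ($m\ge n$), and arbitrary rational coefficients. It uses polynomial storage and errs with probability at most 1/3. Apart from a polynomial factor, its running time is $2^{n-\sigma}$, where $\sigma=n/2^{O((\log m)^{3/4}(\log\log m)^{1/2})}$. Thus $\sigma=n^{1-o(1)}$ whenever the number of constraints is polynomial in $n$, however dense they may be. The result extends to separable nonlinear programs over explicitly listed finite domains. It is asymptotic, and no claim of practical efficiency is made.*

BALAS [1] designed his additive algorithm to examine only a small part of the $2^n$ zero-one combinations, to need little storage, and to cope with many constraints. He left open how the work grows with $n$. Broad classes of such tree searches were later shown to take exponential time even on knapsack problems [2, 3]. The underlying question remained: how much of the enumeration can always be avoided when the constraints are many and the storage is small?

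Good answers are known when exponential storage is allowed. Impagliazzo, Lovett, Paturi, and Schneider [4] solve programs with $cn$ constraints in time $2^{(1-\mathrm{poly}(1/c))n}$. Williams [5] obtains $2^{n-n/\mathrm{polylog}\,n}$ for inputs of polynomial size. Chan's dominance algorithm [6], combined with the reduction in [4], gives $2^{n-n/O(\log c)}$. These methods store exponentially long tables of partial solutions.

Less is known with polynomial storage. The closest result is that of Bansal, Garg, Nederlof, and Vyas [7], whose random oracle can be removed by [8]. For $d$ constraints with integer coefficients bounded by $U$, it takes time $2^{0.86n}(n\log(Un))^{O(d)}$. This improves on enumeration only for $d=O(n/\log n)$. If the constraints are polynomially many clauses, time $2^{n-n/O(\log n)}$ is attainable [9]. Recent work on Max 2-SAT and on clauses of fixed width (*see* [10] and the discussion there) does not cover general dense inequalities. We know of no published polynomial-storage algorithm that saves even a factor $2^{n^{\varepsilon}}$ on all programs with polynomially many constraints.

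The algorithm of this paper saves a factor $2^{n^{1-o(1)}}$ on all such programs (Theorem 2).

Several ideas are borrowed. Fixing a random set of variables around an isolated solution comes from Paturi, Pudlák, and Zane [11]. The alternative between few collisions and few distinct sums comes from [7]. Our nonnegative combinations of rows are Glover's surrogate constraints [12]. The Fourier estimate in Lemma 3 is that of Halász [13], in the form used by Tao and Vu [14]. Lemma 4 was suggested by Nazarov's use of normal cones [15] and by Vitale's formula for the Wills functional [16].

## BASIC IDEAS AND OUTLINE OF THE ALGORITHM

WE FIRST bring the problem to a convenient form.

(a) By the theorem of Frank and Tardos [17], the objective and each constraint can be replaced in polynomial time by equivalent ones with integer data of $O(n^3)$ bits. Binary search on the objective then reduces optimization to polynomially many feasibility problems.

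(b) We let the variables take the values $\pm1$, keep the coefficients integral, and replace each right-hand side $b_i$ by $\lfloor b_i\rfloor+\frac12$.

(c) We draw weights $\omega_j$ uniformly from $\{1,\dots,2n\}$. If the problem is feasible, then with probability at least $1/2$ exactly one feasible point minimizes $\omega x$ [18]. We try all $O(n^2)$ upper bounds on $\omega x$.

Every point produced will be tested for feasibility. It therefore suffices to treat the following problem $P$: find $x^*$, given that it is the only solution of

$$a_ix\le b_i\quad(i=1,\dots,m),\qquad x\in\{-1,1\}^n. \tag{1}$$

Its slacks $s_i=b_i-a_ix^*$ are at least $1/2$. The two added rows are counted in $m$.

The algorithm guesses the values at $x^*$ of a few linear forms. Suppose that every row is a combination of these forms, plus a sparse vector, plus a remainder not much longer than the slack of the row. Then the uniqueness of $x^*$ yields an effective dominance test.

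The remainders may instead be long. If many of them are well separated, we show that randomized rounding guided by a surrogate constraint finds $x^*$ unusually often. If few are, then guessing a few more forms shortens all the long remainders at once. This shortening can be repeated. Finally, if it has to be repeated too often, the row sums are widely spread, and a collision search finds $x^*$.

## DEFINITIONS AND NOTATION

THE LETTERS $C$ and $\varepsilon$ denote positive absolute constants, which may change from line to line. Norms are Euclidean, $\tanh$ acts on vectors coordinatewise, and $I+i$ means $I\cup\{i\}$. For a set $H$ of columns, $\mathbb R^H$ is the space of vectors supported on $H$. Put

$$L=\lceil\log_2m\rceil,\qquad \ell=\lceil C_0L^{3/4}(\log_2L)^{1/2}\rceil,\qquad M=2^\ell,\qquad W=M^5,\qquad q=\lfloor n/M^{30}\rfloor,$$

where $C_0$ is a sufficiently large constant. We assume that $L$ is large and $n\ge M^{40}$; otherwise plain enumeration meets the bound of Theorem 2. Thus $\ell\le L/40$, and every fixed power of $L$ is $M^{o(1)}$.

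**Rounded rows.** Let $e_i$ be the integer with $2^{e_i}\le s_i/n^2<2^{e_i+1}$. Let $\tilde a_i$ be $a_i/2^{e_i}$ rounded to the nearest integer vector, and let $\hat a_i=2^{e_i}\tilde a_i$. Then

$$\|a_i-\hat a_i\|\le s_i/n,\qquad |\tilde a_ix^*-b_i/2^{e_i}|\le 3n^2. \tag{2}$$

Hence $O(L)$ bits specify $i$, $e_i$, and the exact value $\tilde a_ix^*$. For a set $J$ of rows, $\tilde A_J$ is the matrix of their rounded rows. For uniform $x\in\{-1,1\}^n$ we put

$$\pi(J)=\max_v\Pr[\tilde A_Jx=v].$$

**Free sets.** A set of columns of a matrix is *$k$-free* if no nontrivial integer combination of them, with coefficients at most $k$ in absolute value, vanishes. A 1-free set has distinct subset sums. If $K$ is a maximal 1-free subset of $U$, then every column in $U$ is a $\{0,\pm1\}$-combination of the columns in $K$.

**Lists.** A *list* $F$ is a sequence of integer row vectors, also regarded as a matrix. It is built by the following operations.

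1. Append a rounded row.
2. Append a unit vector.
3. Choose an initial segment $F'$ of the list and a set $K$ of at most $n/10$ columns. Append the $|K|$ rows of the *cover* $E$, whose $j$th column is the lexicographically first $y\in\{0,\pm1\}^K$ with $F'_Ky=F'_j$, or zero if there is none.

A list of $p$ vectors, together with the values $Fx^*$, is described by $O(Lp)$ bits. It can be computed from this description in polynomial storage and time $2^{n/2}$, up to a polynomial factor. Its row space is denoted by $V$.

**States.** A *state of level $g$* consists of a list $F$, a set $H$ of columns, and a set $S_i$ of columns for each row. With $p=gq$ and $k=gM^9$, we require

$$|F|\le p,\qquad |S_i|\le k,\qquad |H|\le pk.$$

Put $\tau_i=\operatorname{dist}(a_i,\,V+\mathbb R^{H\cup S_i})$. Row $i$ is *settled* if $\tau_i<Ws_i$. A state is *extended* by lengthening its list and enlarging its sets, which never increases any $\tau_i$. States occur only in the proofs.

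## STATEMENT OF THE ALGORITHM

EACH of the four steps below is run once for every *advice* string of length $\beta\le n/10$. Such a run is stopped after $2^{n-q-\beta}$ operations, times a fixed polynomial. Steps 1–3 repeat their trial until that limit.

**Step 1 (collisions).** The advice gives $\tilde A_J$, the value $\tilde A_Jx^*$, a cut of the columns into a left and a right part, and a number $N=2^r$. In each trial, choose independent random affine maps from $\mathbb F_2^r$ to the left and to the right assignments. Consider the array of the $N$ left sums and the $N$ differences between $\tilde A_Jx^*$ and a right sum. Search it for two equal entries. If one is left and the other right, test the resulting point.

**Step 2 (biased sampling).** The advice gives a list $F$, a set $I$ of rows, and equations $w_j=r_j/n$, with integers $|r_j|\le n^2$. These equations determine a vector $w$ in the span of $F$ and the rows $a_i$ $(i\in I)$. The advice also gives a signed power of two $\alpha$. In each trial, draw and test $x$ with independent coordinates, $\Pr(x_j)\propto\exp(\alpha x_j\tanh w_j)$.

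**Step 3 (surrogate rounding).** The advice gives $F$ and $Fx^*$. In each trial, put each column into a set $T$ independently with probability $\delta=L/M^6$, and assign the other variables uniformly. For multipliers $\lambda\ge0$ and $\mu$, all at most $2^{n^5}$ in absolute value, write $w=\lambda A+\mu F$. Minimize, to within 1, the convex function

$$f(\lambda,\mu)=\lambda b+\mu Fx^*-\sum_{j\notin T}w_jx_j+\sum_{j\in T}\ln\cosh w_j. \tag{3}$$

For $j\in T$, independently choose the value $x_j$ with probability $(1-x_j\tanh w_j)/2$. Test $x$.

**Step 4 (branching and dominance).** The advice gives $F$ and $Fx^*$.

4a. By trying all sets of at most $M^{10}$ columns, write $a_i=v_i+a_i'+t_i$, where $v_i\in V$, $a_i'$ is supported on such a set, and $\|t_i\|$ is least. Let $\eta_i$ be the power of two with $\|t_i\|/(2W)<\eta_i\le\|t_i\|/W$, or 0 if $t_i=0$. Then move into $a_i'$ all entries of $t_i$ that exceed $\eta_i/(LM)$ in absolute value.

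4b. Put each column into $T$ independently with probability $M^{-14}$. Let $n'=|T|$ and $r=\lceil(L+3)/\ell\rceil$. Abandon the run unless $n'\ge n/(2M^{14})$ and, for every $i$, $\|t_{i,T}\|\le\eta_i/M$ and $a_i'$ has at most $r$ nonzero entries in $T$. Let $Y$ be the set of sums of at most $64n'/M^2$ vectors of the form $\pm M^2t_{i,T}/(8\eta_i)$, with $\eta_i>0$.

4c. For every assignment outside $T$ and every $\hat y\in Y$, form the conditions

$$v_ix^*+a_i'x+\sum_{j\notin T}t_{ij}x_j+t_{i,T}\,\hat y\le b_i-\eta_i/2. \tag{4}$$

Each involves at most $r$ variables of $T$. While fewer than $n'/2$ variables of $T$ are fixed and some condition is not identically true, branch on the assignments of its free variables that satisfy it.

4d. At a leaf with at least $n'/2$ variables of $T$ fixed, test all completions. At any other leaf, choose a set $U$ of $\lfloor n'/8\rfloor$ free variables. Call $y\in\{-1,1\}^U$ *isolated* if no other $y'$ satisfies

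$$F_Uy'=F_Uy,\qquad |t_{i,U}(y-y')|\le\eta_i/4\quad\text{for all } i.$$

Generate the isolated $y$ by comparing all pairs, and test all completions of each.

REMARK I. Step 1 uses the following theorem of Chen, Jin, Williams, and Wu [8], in the form of [19, Theorems 1 and 3]. Given access to an array of $N$ integers of $O(\log N)$ bits, a randomized algorithm finds two equal entries with high probability, if they exist, in time $N^{3/2}\mathrm{polylog}\,N$ and storage $\mathrm{polylog}\,N$. No random oracle is needed. Our entries are first shortened by random fingerprints.

REMARK II. The minimization of (3) takes polynomial time by the ellipsoid method [20]. Real quantities are computed to polynomially many bits. Each sampling probability can be realized with at least $1-1/(2n)$ times its stated value, which costs only a constant factor overall.

## PROOFS OF THE TIME BOUND

A STEP *succeeds* if, for some advice, its run finds $x^*$ with probability at least $1/2$. The central property of the algorithm is the following.

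**THEOREM 1.** *If none of Steps 1–3 succeeds on $P$, there is a state of level at most $M$ in which every row is settled.*

We need five lemmas. In Lemmas 1 and 3–5 we assume that none of Steps 1–3 succeeds.

**LEMMA 1.** *Let $q\le p\le qM^{12}$. Let $F$ be a list of at most $p$ vectors, and $J$ a set of at most $p$ rows. Then:*

(a) *$\pi(J)\ge2^{-CLp}$, and $Fx$ takes at most $2^{CL^2p}$ values on $\{-1,1\}^n$.*

(b) *Every $w$ in the span of $F$ and the rows $a_i$ $(i\in J)$ satisfies*
$$|x^*\cdot\tanh w|\le C\sqrt{Lp}\,(\|\tanh w\|+1).$$

(c) *With $T,\lambda,\mu,w$ as in Step 3,*
$$\mathbb E_T\max_{\lambda,\mu}\ e^{-\lambda s}\prod_{j\in T}(1-x_j^*\tanh w_j)\le2^{CLp}. \tag{5}$$

*Proof.* In each part the advice has length $O(Lp)$.

(a) Write $\pi=\pi(J)$; we may assume $\pi\le2^{-8q}$. For a cut, let $\pi_1$ and $\pi_2$ be the largest point probabilities of the left and right sums. Then $\pi_1\pi_2\le\pi$. Moving the cut by one column changes each by a factor of at most 2. Hence some cut has $\pi_1,\pi_2\le\sqrt{2\pi}$.

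Take the largest power of two $N$ with $4N^2\sqrt{2\pi}\le1$. Two prescribed indices are mapped to the two parts of $x^*$ with probability $2^{-n}$. Given this, the other images are uniform and pairwise independent. So with probability at least $1/2$ no other pair of entries is equal. These events are disjoint for the $N^2$ pairs of indices.

A trial therefore finds $x^*$ with probability $\Omega(N^22^{-n})$, at cost $N^{3/2}$. The total cost is $O(2^n\pi^{1/8})$, up to a polynomial factor. Since Step 1 does not succeed, $\pi\ge2^{-CLp}$.

Now take $J$ to be the set of rounded rows in $F$. A 1-free set $K$ of columns of $\tilde A_J$ gives $\pi\le2^{-|K|}$, so $|K|\le CLp$. Taking $K$ maximal shows that $\tilde A_Jx$ has at most $(2n+1)^{|K|}$ values. Each other vector of $F$ takes at most $2n+1$ values. This proves (a).

(b) The hyperplanes $w_j=r/n$, $|r|\le n^2$, divide the span into closed cells containing no lines. Let $w'$ be a vertex of a cell containing $w$. It is determined by at most $2p$ of the equations, and $y=\tanh w'$ differs from $\tanh w$ by at most $1/n$ in each coordinate.

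Step 2, applied to $w'$, draws $x^*$ with probability at least
$$2^{-n}\exp(\alpha\,y\cdot x^*-\alpha^2\|y\|^2/2).$$
We may assume $|y\cdot x^*|>1$. Choose $\alpha$ between one half of $y\cdot x^*/\|y\|^2$ and that number; this takes $O(L)$ bits. The exponent is then at least $\frac38(y\cdot x^*)^2/\|y\|^2$. It must be $O(Lp)$, which gives (b).

(c) Suppose the assignment outside $T$ agrees with $x^*$. By (3),
$$e^{-f(\lambda,\mu)}=e^{-\lambda s}\prod_{j\in T}(1-x_j^*\tanh w_j).$$
Since $\lambda s\ge0$, the rounding then yields $x^*$ with probability at least $2^{-|T|}e^{-f}$. Thus a trial finds $x^*$ with probability $\Omega(2^{-n})$ times the left side of (5). ∎

The next lemma separates the columns that matter to many rows from those that matter to only one.

**LEMMA 2.** *Let $\varphi(I,H)\ge0$ be nondecreasing in the row set $I$ and submodular in the column set $H$. Put*
$$\Psi_\theta(I)=\min_H\{\varphi(I,H)+\theta|H|\},$$
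*and let $H^*$ attain $\Psi_{\theta/2}(I)$. Then $|H^*|\le2\Psi_\theta(I)/\theta$. If $\Psi_\theta(I+i)<\Psi_\theta(I)+\kappa$, there is a set $H_i$ with*
$$|H_i\setminus H^*|\le2\kappa/\theta,\qquad \varphi(I+i,H_i)-\varphi(I,H_i)<\kappa. \tag{6}$$

*Proof.* The first assertion follows from $\Psi_{\theta/2}\le\Psi_\theta$. Let $H_i$ attain $\Psi_\theta(I+i)$. The second inequality in (6) follows from $\varphi(I,H_i)+\theta|H_i|\ge\Psi_\theta(I)$.

Write $S=H_i\setminus H^*$. Using in turn the minimality of $H^*$, submodularity, and the bound $\varphi(I,H_i)+\theta|H_i|<\Psi_\theta(I)+\kappa$, we obtain
$$-\tfrac\theta2|S|\le\varphi(I,H_i\cup H^*)-\varphi(I,H^*)\le\varphi(I,H_i)-\varphi(I,H_i\cap H^*)<\kappa-\theta|S|.$$
Hence $|S|<2\kappa/\theta$. ∎

**LEMMA 3.** *There are a state of level 1 and an integer $R=O(\sqrt L)$ with the following property. For no row $i$ do there exist $z^1,\dots,z^R\in\{0,\pm1\}^n$, vanishing on $H\cup S_i$, such that $Fz^r=0$ for all $r$ and*
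$$|\tilde a_iz^r|\ge2m\,|\tilde a_iz^{r+1}|>0\qquad(r<R). \tag{7}$$

*Proof.* Let the coordinates of $X$ be independent and uniform on the integers of $[-m^3,m^3]$. Let $X^H$ be $X$ with the coordinates in $H$ set to zero. Define $\varphi(J,H)$ as the entropy of $\tilde A_JX^H$, in natural units. It is nondecreasing in $J$. It is submodular in $H$, because the entropy of a sum of independent vectors is submodular in the set of summands [21].

Put $k=2^{\lceil\sqrt L\rceil}$ and $\theta=1/k$. We claim that

$$\Psi_\theta(J)\le CL^{3/2}q\qquad(|J|\le q). \tag{8}$$

By Lemma 1(a), $\pi(J)\ge2^{-h}$ with $h=CLq$. So every 1-free set of columns of $\tilde A_J$ has at most $h$ members. Choose disjoint sets $U_1,\dots,U_k$ successively, each maximal $k$-free among the columns not yet chosen. Write $A_j$ for the $j$th column of $\tilde A_J$. Fourier inversion and Hölder's inequality give, with $\zeta$ uniform on $[0,2\pi]^J$,
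$$\pi(J)\le\prod_{b=1}^k\Big(\mathbb E_\zeta\prod_{j\in U_b}\cos^k(\zeta\cdot A_j)\Big)^{1/k}.$$
The inner mean is the probability that $\sum_{j\in U_b}Y_jA_j=0$, where each $Y_j$ is a sum of $k$ independent signs. As $U_b$ is $k$-free, this requires every $Y_j$ to vanish. The probability is therefore at most $k^{-|U_b|/2}$. Hence the smallest of the sets, say $U$, has $|U|\le2h/\sqrt L$.

Let $H_0$ be the union of the sets chosen before $U$, so that $|H_0|\le kh$. Let $K$ be maximal 1-free outside $H_0$. Every value of $\tilde A_JX^{H_0}$ is an integer combination of the columns in $K$, with coefficients at most $nm^3$ in absolute value. For $j\in K\setminus U$, some multiple $c_jA_j$ with $1\le c_j\le k$ is an integer combination of the columns in $U$, with coefficients at most $k$ in absolute value.

Reduce the coefficient of each such $A_j$ modulo $c_j$. The coefficients on $U$ then stay below $m^7$ in absolute value. So there are at most
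$$k^h(3m^7)^{|U|}=e^{O(h\sqrt L)}$$
values. Since $\theta|H_0|\le h$, this proves (8).

Let $\kappa=2CL^{3/2}$, with $C$ as in (8). Starting from $J=\emptyset$, add rows as long as $\Psi_\theta$ increases by at least $\kappa$. By (8), this stops with $|J|<q$. Apply Lemma 2, and take $F=\tilde A_J$, $H=H^*$, $S_i=H_i\setminus H^*$. Since $k\le M$, this is a state of level 1. By (6), the entropy of $\tilde a_iX^{H_i}$ given $FX^{H_i}$ is less than $\kappa$.

Put $R=\lceil2\kappa/\ln m\rceil$, and suppose that vectors $z^r$ as in the statement exist. Draw $c$ uniformly from $\{0,\dots,m-1\}^R$, and put $X'=X^{H_i}-\sum_rc_rz^r$. Then $FX^{H_i}=FX'$ is a function of $X'$.

With probability at least $1/2$, all coordinates of $X'$ are at most $m^3-Rm$ in absolute value. Given any such $X'$, the vector $c$ is still uniform. By (7), distinct $c$ give distinct values of $\tilde a_iX^{H_i}$. The conditional entropy is therefore at least $\frac12R\ln m\ge\kappa$, a contradiction. ∎

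The next lemma is the main step.

**LEMMA 4.** *A state of level $g\le M$ has an extension of level $L^4g$ in which $\tau_i'\le2\tau_i/M$ for every row that was not settled.*

*Proof.* Only unsettled rows are considered. Write
$$a_i/\tau_i=v_i+a_i'+t_i,$$
where $v_i\in V$, $a_i'\in\mathbb R^{H\cup S_i}$, and $t_i$ is a unit vector orthogonal to both spaces. Let $B(I,D)$ be the matrix with rows $Mt_i$ $(i\in I)$, with the columns in $D$ set to zero. Put

$$\varphi(I,D)=\ln\det\big(\mathrm{Id}+B(I,D)B(I,D)^{\mathsf T}\big),\qquad d=L^3p,\qquad\theta=1/(kL^3),$$

where $p=gq$ and $k=gM^9$. This function satisfies the hypotheses of Lemma 2. Hadamard's inequality gives $\varphi(I,\emptyset)\le|I|L/2$. Starting from $I=\emptyset$, add rows as long as $\Psi_\theta$ increases by at least 1, stopping if $|I|$ reaches $d$.

**Case 1: $|I|<d$.** Apply Lemma 2 with $\kappa=1$. Append the rounded rows of $I$ to $F$. Add $H^*$ and all $S_j$ $(j\in I)$ to $H$. For $i\notin I$, add $H_i\setminus H^*$ to $S_i$. The three new sizes are at most
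$$p+d,\qquad pk+dk+dkL^4,\qquad k+2kL^3,$$
so the level is $L^4g$.

Rows of $I$ now have $\tau_i'\le s_i/n\le2\tau_i/M$. For $i\notin I$, the Schur complement formula gives
$$\varphi(I+i,H_i)-\varphi(I,H_i)=\ln\Big(1+\min_c\Big\{M^2\Big\|\Big(t_i-\sum_{j\in I}c_jt_j\Big)_{\text{off }H_i}\Big\|^2+\|c\|^2\Big\}\Big).$$
By (6), the minimum is less than 2. By (2), each $t_j$ $(j\in I)$ is within $1/(nW)$ of the new space $V+\mathbb R^H$. Hence
$$\tau_i'/\tau_i\le\sqrt2/M+\sqrt{2d}/(nW)\le2/M.$$

**Case 2: $|I|=d$ and $\Psi_\theta(I)\ge d$.** We shall contradict (5) by exhibiting many surrogate constraints, each favored by different sets $T$.

*(i) Spreading over the columns.* Let $D$ attain $\Psi_{L\theta}(I)$. Then $|D|\le dkL^3/2$, so
$$\varphi(I,D)\ge d-\theta|D|\ge d/2.$$
Write $B=B(I,D)$, $G=(\mathrm{Id}+BB^{\mathsf T})^{-1/2}$, and $\rho_j=\|GB_j\|^2$. Adding a column $j$ to $D$ changes $\varphi$ by $\ln(1-\rho_j)$. The minimality of $D$ therefore gives

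$$\rho_j\le L\theta=1/(kL^2). \tag{9}$$

Let $\gamma$ run over the eigenvalues of $BB^{\mathsf T}$; they are at most $dM^2\le m$. Since $\ln(1+\gamma)\le\frac{\gamma}{1+\gamma}(1+\ln(1+\gamma))$,

$$\sum_j\rho_j=\sum_\gamma\frac{\gamma}{1+\gamma}\ge\frac{\varphi(I,D)}{2L}\ge\frac d{4L}. \tag{10}$$

*(ii) Removing the common direction.* Sampling $p$ rows of $I$ with replacement shows that some $i_1,\dots,i_p\in I$ satisfy
$$\Big\|\sum_{i\in I}t_i-\frac dp\sum_{r=1}^pt_{i_r}\Big\|^2\le\frac{d^2}p=L^3d.$$
Let $F^+$ be $F$ with these $p$ rounded rows appended. For $\xi\in\mathbb R^I$, define

$$w(\xi)=M^4\Big[\sum_{i\in I}\big(L+(G\xi)_i\big)\Big(\frac{a_i}{\tau_i}-v_i\Big)-\frac{Ld}p\sum_{r=1}^p\Big(\frac{\hat a_{i_r}}{\tau_{i_r}}-v_{i_r}\Big)\Big]. \tag{11}$$

Let $H^+=H\cup\bigcup_{i\in I}S_i$, so that $|H^+|\le2dk$. For $j\notin H^+\cup D$ we have

$$w_j(\xi)=w_j^0+M^3\,\xi\cdot GB_j. \tag{12}$$

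Here $w^0$ does not depend on $\xi$. By (2) and the choice of the sample,
$$\|w^0\|^2\le2L^5M^8d+2\le dk.$$

Call $\xi$ *good* if $\|\xi\|^2\le2d$ and $|(G\xi)_i|\le L$ for all $i$. As $\|G\|\le1$, a standard Gaussian vector is good with probability at least $0.9$.

For good $\xi$, (11) has the form $\lambda A+\mu F^+$ with $\lambda\ge0$ and

$$\lambda s\le2LM^4d/W=2Ld/M. \tag{13}$$

By Cramer's rule the multipliers can be taken of size $2^{O(n^4)}$, so they are admissible in Step 3.

Put $u_j(\xi)=-x_j^*\tanh w_j(\xi)$. By (12) and $\|GB\|\le1$,
$$\|u\|^2\le|H^+|+|D|+2\|w^0\|^2+4M^6d\le L^3M^{10}d.$$
Lemma 1(b), with $d$ in place of $p$, gives $|\sum_ju_j|\le CL^2M^5d$. Since $\delta=L/M^6$, these bounds and (13) yield

$$e^{-\lambda s}\prod_j(1+\delta u_j)\ge\exp\Big(-\lambda s+\delta\sum_ju_j-\delta^2\|u\|^2\Big)\ge e^{-L^5d/M}. \tag{14}$$

*(iii) Many distant surrogates.* Let $\Gamma$ be the set of $j\notin H^+\cup D$ with $|w_j^0|\le1$. It omits at most $3dk$ columns outside $D$. By (9) and (10), $\sum_{j\in\Gamma}\rho_j\ge d/(8L)$.

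For independent standard Gaussian vectors $\xi,\xi'$, put
$$\Delta=\big\|\big(u(\xi)-u(\xi')\big)_\Gamma\big\|.$$
For $j\in\Gamma$, the variable (12) is Gaussian, with mean in $[-1,1]$ and variance $M^6\rho_j\le1$. Its hyperbolic tangent thus has variance at least $\varepsilon M^6\rho_j$. Hence $\mathbb E\Delta^2\ge\varepsilon M^6d/L$.

Moreover, $\Delta$ is $\sqrt2M^3$-Lipschitz in $(\xi,\xi')$. The Gaussian variance and concentration inequalities [22] now give, with a smaller $\varepsilon$,
$$\Pr[\Delta^2<\varepsilon M^6d/L]\le e^{-\varepsilon d/L}.$$
Draw $4Z$ independent vectors, where $Z=\lceil e^{\varepsilon d/(3L)}\rceil$. With positive probability, at least $Z$ of them are good and all pairs satisfy $\Delta^2\ge\varepsilon M^6d/L$. Fix $Z$ such good vectors.

*(iv) Their contributions add.* For each of these vectors, define a probability distribution on the sets $T$ by
$$P_\xi(T)=\Pr(T)\,\frac{\prod_{j\in T}(1+u_j)}{\prod_j(1+\delta u_j)}.$$
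It includes the columns independently, with probabilities $\delta(1+u_j)/(1+\delta u_j)$. As a function of $u_j$, this probability is at most $2\delta$ and has derivative at least $\delta/2$. For two vectors, the square roots of the probabilities therefore differ by at least $\sqrt{\delta/32}\,|u_j-u_j'|$. Multiplying over the columns gives
$$\sum_T\sqrt{P_\xi(T)P_{\xi'}(T)}\le e^{-\delta\Delta^2/64}\le e^{-\varepsilon d/64}\le1/Z.$$

The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise geometric means. Consequently
$$\sum_T\max_\xi P_\xi(T)\ge Z/2.$$
By (14), the left side of (5) for the list $F^+$ is at least
$$\tfrac12Z\,e^{-L^5d/M}=e^{\Omega(d/L)}=e^{\Omega(L^2p)}.$$
But $F^+$ has at most $2p$ vectors, so Lemma 1(c) bounds it by $2^{O(Lp)}$. Case 2 is impossible. ∎

**LEMMA 5.** *A state $(F,H,(S_i))$ of level $g\le M$ has an extension of level $L^4g$ with the following property. For each row still unsettled, some $z\in\{0,\pm1\}^n$ vanishes on $H\cup S_i$ and satisfies*

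$$Fz=0,\qquad \tau_i'/\sqrt n\le|a_iz|\le\sqrt n\,\tau_i. \tag{15}$$

*Here $\tau_i$ and $\tau_i'$ are the distances before and after the extension.*

*Proof.* Outside $H$, choose disjoint sets $K_1,\dots,K_{2k}$ successively, each maximal 1-free for $F$ among the columns not yet chosen. By Lemma 1(a), each has at most $CL^2p$ members.

Each $S_i$ meets at most half of these sets. A random choice therefore shows that there are $L+1$ of them such that every $S_i$ misses at least one. Append the covers of $F$ for these $L+1$ sets, and put $H'=H\cup K_1\cup\dots\cup K_{2k}$. The level is $L^4g$.

Fix $i$, a chosen set $K$ disjoint from $S_i$, and its cover $E$. For $j\notin H'\cup S_i$, let $z_j$ have entry 1 at $j$, entries $-E_{tj}$ at $t\in K$, and zeros elsewhere. Then $Fz_j=0$ and $z_j$ vanishes on $H\cup S_i$. Hence $|a_iz_j|\le\sqrt n\,\tau_i$.

The number $a_iz_j$ is the $j$th entry of $a_i-a_{i,K}E$, and $a_{i,K}E$ lies in the new row space. Thus $\tau_i'^{\,2}\le\sum_j(a_iz_j)^2$, and some $z_j$ satisfies (15). ∎

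*Proof of Theorem 1.* Start with the state of Lemma 3 and carry out $R$ phases. Each phase applies Lemma 5 once and then Lemma 4 $\lceil6L/\ell\rceil$ times. There are $O(L^{3/2}/\ell)$ applications in all. The level therefore never exceeds
$$L^{O(L^{3/2}/\ell)}\le2^\ell=M,$$
provided $C_0$ is large enough.

Suppose row $i$ is unsettled at the end, and hence throughout. Let $z^r$ be the vector supplied by Lemma 5 in phase $r$. The applications of Lemma 4 in each phase divide $\tau_i$ by at least $m^5$. By (15),
$$|a_iz^{r+1}|\le|a_iz^r|/m^4,\qquad |a_iz^r|\ge Ws_i/\sqrt n.$$
By (2), $\hat a_iz^r$ differs from $a_iz^r$ by at most $s_i/\sqrt n$. Hence (7) holds.

The list and the sets only grow. So every $z^r$ is annihilated by the initial list and vanishes on the initial set $H\cup S_i$. This contradicts Lemma 3. ∎

We can now state the main result.

**THEOREM 2.** *Consider a linear program with $n$ zero-one variables, at most $m$ constraints, $m\ge\max(n,4)$, and rational data. There is a randomized algorithm that, with probability at least $2/3$, finds an optimal solution or correctly reports infeasibility. Its storage is polynomial in $m$ and the input length. Apart from a factor polynomial in these quantities, its time is at most $2^{n-\sigma}$, where*

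$$\sigma=n\big/2^{\,C(\log m)^{3/4}(\log\log m)^{1/2}}. \tag{16}$$

*Proof.* There are $2^\beta$ advice strings of length $\beta$, so the total time is $2^{n-q}$, up to a polynomial factor. All enumerations can be performed depth-first, in polynomial storage. It remains to show that some step succeeds on $P$. Polynomially many repetitions then make the reductions (a)–(c) reliable.

Suppose that Steps 1–3 do not succeed. Take the state of Theorem 1, and append the unit vectors of $H$ to its list. Give the resulting list $F$, which has at most $2qM^{11}$ vectors, to Step 4. The advice has length $\beta\le qM^{12}$. By Lemma 1(a), $Fx$ takes at most $2^{qM^{12}}$ values.

*Preparation.* Computing the list and carrying out 4a take time at most $2^{n/2}$, up to a polynomial factor. Every row is settled, so $\eta_i<s_i$. At most $4L^2M^{12}$ entries are moved in 4a, so $a_i'$ has at most $M^{13}$ nonzero entries.

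The probability that $T$ contains $r$ of these entries is at most $M^{-r}\le1/(8m)$. The mean of $\|t_{i,T}\|^2$ is at most $4\eta_i^2/M^4$, and each summand is at most $\eta_i^2/(LM)^2$. By Chernoff's bound, $\|t_{i,T}\|>\eta_i/M$ has probability at most $2^{-L^2}$. The lower bound on $n'$ also holds with high probability. Hence 4b is passed with probability at least $1/2$.

*The set $Y$.* We have $|Y|\le(2m+1)^{64n'/M^2}\le2^{n'/M}$, and the same bound applies to the cost of enumerating $Y$. Every $y\in\{0,\pm1\}^T$ has some $\hat y\in Y$ with

$$|t_{i,T}(y-\hat y)|\le\eta_i/8\quad\text{for all }i. \tag{17}$$

This is the usual perceptron argument. Start from $\hat y=0$. Whenever (17) fails for $i$, add $\pm M^2t_{i,T}/(8\eta_i)$ with the appropriate sign. This lowers $\|y-\hat y\|^2$ by at least $M^2/32-M^2/64=M^2/64$. So at most $64n'/M^2$ additions occur.

*Correctness.* Take the assignment of $x^*$ outside $T$, and a vector $\hat y$ satisfying (17) for $y=x_T^*$. Since $\eta_i<s_i$, the point $x^*$ satisfies (4), and so lies in a leaf. In a leaf of the first kind it is found.

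In a leaf of the second kind, suppose $x_U^*$ is not isolated. Replacing it by the corresponding $y'$ gives a point $x\ne x^*$ that satisfies (4) and $Fx=Fx^*$. Then, for every $i$,
$$a_ix\le b_i-\eta_i/2+\eta_i/8+\eta_i/4\le b_i.$$
This contradicts the uniqueness of $x^*$. So $x_U^*$ is isolated, and $x^*$ is found.

*Time.* Fix the outside assignment and $\hat y$. The tree has at most $n2^{n'/2}$ inner nodes.

Each branching discards at least a fraction $2^{-r}$ of the current subcube. A leaf of the first kind lies below at least $n'/(2r)$ branchings. Since $r\le\ell/2$, these leaves together contain at most
$$2^{n'}(1-2^{-r})^{n'/(2r)}\le2^{n'-2n'/M}$$
points.

Consider a leaf of the second kind, with $n''>n'/2$ free variables. Extend each $y\in\{-1,1\}^U$ by zeros and assign to it a vector $\hat y$ satisfying (17). Two isolated points cannot have both the same $\hat y$ and the same $F_Uy$. There are thus at most $2^{qM^{12}+n'/M}\le2^{2n'/M}$ of them. The leaf costs at most
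$$4^{|U|}+2^{2n'/M+n''-|U|}=O(2^{n''-n'/10}).$$

The leaves are disjoint, so the whole tree costs $2^{n'-2n'/M}$, up to a polynomial factor. Summing over $\hat y$ and the outside assignments gives $2^{n-n'/M}$. Finally,
$$n'/M\ge n/(2M^{15})\ge q+\beta,$$
so the run ends within its limit. Step 4 succeeds. ∎

## REMARKS ON THE EFFICIENCY OF THE ALGORITHM

FORMULA (16) gives $\sigma=n^{1-o(1)}$ for polynomial $m$. The same holds whenever $\log m\le(\log n)^{4/3-\varepsilon}$ for a fixed $\varepsilon>0$. Two further consequences follow from the proof.

(a) *Small coefficients.* Suppose the constraint coefficients are integers of absolute value at most $m^c$, for a fixed $c$, while the objective is arbitrary. Then the exponent $3/4$ in (16) can be replaced by $1/2$, with $C$ depending on $c$.

To see this, leave those coefficients unchanged in reduction (a), and take $\ell=\lceil C_0\sqrt{L\log_2L}\rceil$. Start from the state whose list contains only the rounded objective row and whose sets are empty. That row is settled, and every other row has $\tau_i\le m^{O(1)}$ and $s_i\ge1/2$. So $O(L/\ell)$ applications of Lemma 4 settle all rows, at level $L^{O(L/\ell)}\le M$. The analysis of Step 4 is unchanged, since $r\le\ell/2$ still holds.

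(b) *Integer and separable nonlinear programs.* Let variable $j$ range over an explicitly listed set $D_j$ with $|D_j|\ge2$. Let the objective and the left sides of the $m$ inequalities be sums of functions of single variables, given by rational tables. Such a program can be solved with bounded error, in polynomial storage, in time $2^{-\sigma}\prod_j|D_j|$ up to a polynomial factor.

Restrict each variable to a random pair of its values. Every function on two points is affine, so Theorem 2 applies. A fixed optimal solution survives with probability $\prod_j(2/|D_j|)$. Repeating inversely often and keeping the best solution gives the bound.

The limitations should also be stated. The algorithm is randomized, uses more than additions, and has very large constants. Its saving is smaller than the best saving known with exponential storage [6]. Whether polynomial storage permits $\sigma=n/\mathrm{polylog}\,m$ is not decided here. In our proof the loss comes from the factor $L^4$ paid at each application of Lemmas 4 and 5.
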